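# On Competitive Equilibrium in Generalized Fisher Markets with Differentiable Concave Utilities: A Direct Proof of the Variational Inequality Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Fisher markets in which a buyer's utility may depend on the bundles of all buyers. Utilities are nonnegative, and each is concave, differentiable and non-saturated in the buyer's own bundle. Under monotonicity assumptions, Datar showed that the competitive equilibrium allocation is the unique solution of a variational inequality whose Lagrange multipliers are equilibrium prices. We give a direct proof of this theorem, in which the prices are written down explicitly. One direction is a single chain of inequalities, and the other tests one deviation for each buyer and good. The proof uses neither a multiplier theorem nor an auxiliary game. It needs monotonicity only for uniqueness of the allocation, and it shows that the allocation determines the prices.

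## 1 Introduction

A market is in competitive equilibrium (CE) when every buyer holds a best affordable bundle and demand is compatible with supply. Arrow and Debreu [1] proved that such states exist in a broad class of economies by treating the price setter as one more player in a game. Fisher markets [2], in which buyers arrive with fixed budgets, often admit a more concrete description. Eisenberg and Gale [7] obtained the equilibria of linear markets from a convex program over allocations, and Eisenberg [6] extended the program to concave utilities that are homogeneous of degree one.

Later work has widened both the model and the tools. Dafermos [4] and Jofré et al. [9] studied economic equilibria through variational inequalities (VIs). Zhao et al. [11] introduced Fisher markets with social influence, where utilities also depend on what other buyers receive. They identified the CE with the generalized Nash equilibria of an auctioneer-buyer pseudo-game, and gave a VI over allocations for homogeneous utilities. Datar [5, Theorem 2] removed homogeneity by rescaling each buyer's utility gradient. That theorem is the main result of [5] and the basis of its learning algorithms.

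The proof in [5], which is the only one we know, compares two Karush-Kuhn-Tucker (KKT) systems. It takes the KKT conditions of each buyer in the pseudo-game, eliminates the budget multiplier, and adds the conditions of the auctioneer. It then matches the result with the KKT system of the VI. The argument therefore relies on the necessity and sufficiency of the KKT conditions twice, once for the buyers and once for the VI.

In this work, we show that this machinery can be dropped. A linear function on the set of feasible allocations is maximized by giving each good to a buyer with the largest coefficient. Testing the VI against this one allocation yields the prices and all the equilibrium conditions.

## 2 Our Contributions

We prove all three claims of [5, Theorem 2] from the definitions and the tangent inequality for concave functions (Theorem 1). For the nonnegative, concave, differentiable and non-saturated utilities of that theorem, the proof gives somewhat more:

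- Strict monotonicity of the buyers' game, which is assumed in [5], is not needed.
- The equivalence between CE and the VI needs neither continuity nor monotonicity of the VI operator.
- The prices are given by a formula in the allocation. It is remarked in [5] that several price vectors may support the equilibrium allocation. Under these hypotheses, this does not occur.

For existence, [5] appeals to the pseudo-game and the Arrow-Debreu theorem. So that "unique" can be read as "exactly one", we add a short existence proof from Brouwer's theorem, under the continuity assumption of [5] (Proposition 1).

Several ingredients are known. The VI is Datar's. Its rescaled gradient is the classical Hotelling-Wold formula for inverse demand, which Cheung et al. [3] also use under the name *corresponding price*. Pricing a good at the largest rescaled marginal utility goes back, for linear utilities, to Eisenberg and Gale [7]. The deduction of uniqueness from strict monotonicity and the use of Brouwer's theorem for VIs are standard [8, 10]. Our contribution is the direct argument for the equivalence and the prices.

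## 3 Preliminaries

### 3.1 Generalized Fisher Market

There are buyers $n\in\{1,\dots,N\}$ and divisible goods $k\in\{1,\dots,K\}$, each good in unit supply. Buyer $n$ has a budget $B_n>0$, where $\sum_n B_n=1$. An allocation $\mathbf x=(\mathbf x_n,\mathbf x_{-n})$ gives buyer $n$ a bundle $\mathbf x_n\in\mathbb R^K_+$. As in [5], utilities are nonnegative functions $U_n:\mathbb R^{NK}_+\to\mathbb R_+$. The set of feasible allocations is

$$\mathcal C=\Big\{\mathbf x\in\mathbb R_+^{NK}\ \Big|\ \sum_n x_{nk}\le 1\ \text{ for all }k\Big\}.$$

We write $\mathbf e_k$ for one unit of good $k$, and compare vectors coordinatewise.

**Assumption 1.** For every $n$ and $\mathbf x_{-n}$, the function $U_n(\cdot,\mathbf x_{-n})$ is concave, has no maximizer on $\mathbb R^K_+$ (no saturation), and is differentiable relative to $\mathbb R^K_+$ at every nonzero bundle.

This is Assumption 1 of [5], without continuity in $\mathbf x$. We have made explicit the differentiability that [5] uses to define its operator.

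**Definition 1 (Competitive equilibrium).** A pair $(\mathbf p,\mathbf x)\in\mathbb R_+^K\times\mathcal C$ is a CE if the following hold.

- **C1.** For every $n$, the bundle $\mathbf x_n$ lies in $\mathcal X_n(\mathbf p)=\{\mathbf z\in\mathbb R^K_+\mid\langle\mathbf p,\mathbf z\rangle=B_n\}$ and maximizes $U_n(\cdot,\mathbf x_{-n})$ over this set.
- **C2.** For every $k$, $\;p_k\big(1-\sum_n x_{nk}\big)=0$.

### 3.2 Marginal Utilities

For $\mathbf x_n\neq 0$, let $\mathbf g_n=\mathbf g_n(\mathbf x)$ be the gradient of $U_n$ with respect to $\mathbf x_n$, and let $s_n=\langle\mathbf g_n,\mathbf x_n\rangle$. Concavity gives the tangent inequality

$$U_n(\mathbf z,\mathbf x_{-n})\le U_n(\mathbf x)+\langle\mathbf g_n,\mathbf z-\mathbf x_n\rangle\qquad\text{for all }\mathbf z\in\mathbb R_+^K. \tag{1}$$

The left side is nonnegative. Taking $\mathbf z=\mathbf x_n+t\mathbf e_k$ with $t\to\infty$ therefore shows that $\mathbf g_n\ge0$, and hence $s_n\ge0$.

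## 4 Competitive Equilibrium Problem

### 4.1 Variational Inequality Formulation

**Definition 2 ([5]).** At allocations where every $\mathbf x_n$ and every $s_n$ is nonzero, define $F=(F_n)_{n=1}^N$ by

$$F_n(\mathbf x)=\frac{B_n}{s_n}\,\mathbf g_n .$$

A point $\mathbf x\in\mathcal C$ is a *variational equilibrium* (VE) of $\mathrm{VI}(\mathcal C,F)$ if $F(\mathbf x)$ is defined and

$$\langle F(\mathbf x),\mathbf y-\mathbf x\rangle\le0\qquad\text{for all }\mathbf y\in\mathcal C.$$

A vector $\boldsymbol\lambda\in\mathbb R^K_+$ is a *Lagrange multiplier* at $\mathbf x$ if there are numbers $\nu_{nk}\ge0$ such that, for all $n$ and $k$,

$$F_{nk}(\mathbf x)-\lambda_k+\nu_{nk}=0,\qquad \nu_{nk}x_{nk}=0,\qquad \lambda_k\Big(1-\sum_m x_{mk}\Big)=0. \tag{2}$$

With the sign convention of [5], $F$ is *strictly monotone* if $\langle F(\mathbf x)-F(\mathbf x'),\mathbf x-\mathbf x'\rangle<0$ for all distinct $\mathbf x,\mathbf x'\in\mathcal C$ at which it is defined.

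Wherever $F$ is defined, $F_n$ is a positive multiple of $\mathbf g_n$, and

$$F(\mathbf x)\ge0,\qquad\langle F_n(\mathbf x),\mathbf x_n\rangle=B_n,\qquad\langle F(\mathbf x),\mathbf x\rangle=1. \tag{3}$$

One may think of $F_{nk}(\mathbf x)$ as the offer of buyer $n$ for a unit of good $k$. The equilibrium price turns out to be the highest offer,

$$\boxed{\ \pi_k(\mathbf x)=\max_n F_{nk}(\mathbf x).\ }$$

**Theorem 1.** *Let the utilities be nonnegative and satisfy Assumption 1. Then:*

1. *An allocation is a CE allocation if and only if it is a VE of $\mathrm{VI}(\mathcal C,F)$.*
2. *At a VE $\mathbf x$, the vector $\boldsymbol\pi(\mathbf x)$ is both the unique Lagrange multiplier and the unique price vector that forms a CE with $\mathbf x$.*
3. *If $F$ is strictly monotone, there is at most one VE.*

*Proof.* Appendix A.1.

### 4.2 Existence and Uniqueness

Assumption 3 of [5] asks that $F$ be continuous and strictly monotone. By (3), $F$ cannot be extended continuously to an allocation in which some bundle is zero. We therefore impose the assumption on the rest of the feasible set,

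$$\mathcal D=\{\mathbf x\in\mathcal C\mid \mathbf x_n\ne0\text{ for all }n\}.$$

**Proposition 1.** *Let the utilities be nonnegative and satisfy Assumption 1. If $F$ is defined and continuous on $\mathcal D$, then a VE exists. If $F$ is also strictly monotone, there is exactly one VE $\mathbf x^*$, and $(\boldsymbol\pi(\mathbf x^*),\mathbf x^*)$ is the only CE.*

*Proof.* Appendix A.2.

Appendix A.3 checks that our conventions lose nothing relative to those of [5].

## 5 Conclusion

For nonnegative, concave, differentiable and non-saturated utilities, the VI characterization of competitive equilibrium rests on one identity: each buyer's bundle, valued at that buyer's own offers, costs exactly the budget. The VI then says that the highest offers add up to the total budget, and this makes them equilibrium prices. The convergence results for the learning algorithms of [5] are separate statements, which we have not treated here.

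## References

1. Arrow, K.J., Debreu, G.: Existence of an equilibrium for a competitive economy. Econometrica 22(3), 265–290 (1954)
2. Brainard, W.C., Scarf, H.E.: How to compute equilibrium prices in 1891. American Journal of Economics and Sociology 64(1), 57–83 (2005)
3. Cheung, Y.K., Cole, R., Tao, Y.: Proportional response dynamics in gross substitutes markets. arXiv:2506.02852 (2025)
4. Dafermos, S.: Exchange price equilibria and variational inequalities. Mathematical Programming 46, 391–402 (1990)
5. Datar, M.: On stability and learning of competitive equilibrium in generalized Fisher market models: A variational inequality approach. arXiv:2501.07265 (2025)
6. Eisenberg, E.: Aggregation of utility functions. Management Science 7(4), 337–350 (1961)
7. Eisenberg, E., Gale, D.: Consensus of subjective probabilities: The pari-mutuel method. Annals of Mathematical Statistics 30(1), 165–168 (1959)
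8. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Mathematica 115, 271–310 (1966)
9. Jofré, A., Rockafellar, R.T., Wets, R.J.-B.: Variational inequalities and economic equilibrium. Mathematics of Operations Research 32(1), 32–50 (2007)
10. Nagurney, A.: Network Economics: A Variational Inequality Approach, 2nd edn. Kluwer (1999)
11. Zhao, J., Goktas, D., Greenwald, A.: Fisher markets with social influence. arXiv:2303.06307 (2023)

## A Appendix

### A.1 Proof of Theorem 1

We omit the argument $\mathbf x$ from $F$ and $\boldsymbol\pi$.

**A VE is a CE with prices $\boldsymbol\pi$.** Let $\mathbf x$ be a VE. Let $\mathbf y\in\mathcal C$ give all of each good $k$ to one buyer with $F_{nk}=\pi_k$. By (3),

$$1=\sum_{n,k}F_{nk}x_{nk}\ \le\ \sum_{n,k}\pi_kx_{nk}\ \le\ \sum_k\pi_k=\langle F,\mathbf y\rangle\ \le\ \langle F,\mathbf x\rangle=1 . \tag{4}$$

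So equality holds throughout. The first two inequalities hold term by term, which gives

$$(\pi_k-F_{nk})\,x_{nk}=0,\qquad \pi_k\Big(1-\sum_m x_{mk}\Big)=0\qquad\text{for all }n,k.$$

These are the conditions (2) with $\boldsymbol\lambda=\boldsymbol\pi$ and $\nu_{nk}=\pi_k-F_{nk}$. The second is also C2, and the first gives $\langle\boldsymbol\pi,\mathbf x_n\rangle=\langle F_n,\mathbf x_n\rangle=B_n$. For any $\mathbf z\in\mathcal X_n(\boldsymbol\pi)$,

$$\langle F_n,\mathbf z\rangle\le\langle\boldsymbol\pi,\mathbf z\rangle=B_n=\langle F_n,\mathbf x_n\rangle .$$

Hence $\langle\mathbf g_n,\mathbf z-\mathbf x_n\rangle\le0$, and (1) gives C1.

**A CE allocation is a VE.** Let $(\mathbf p,\mathbf x)$ be a CE. Each $\mathbf x_n$ costs $B_n$ and so is nonzero. By C2, $\sum_kp_k=\sum_n\langle\mathbf p,\mathbf x_n\rangle=1$. For $0\le t\le1$, the bundle

$$(1-tp_k)\,\mathbf x_n+tB_n\mathbf e_k$$

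is nonnegative and costs $B_n$. By C1, its utility has a nonpositive right derivative at $t=0$, that is,

$$B_n\,g_{nk}\le p_k\,s_n\qquad\text{for all }n,k. \tag{5}$$

If $s_n=0$, then $\mathbf g_n=0$ by (5), and (1) contradicts no saturation. So $F$ is defined at $\mathbf x$, and (5) reads $F_{nk}\le p_k$. For every $\mathbf y\in\mathcal C$,

$$\langle F,\mathbf y\rangle\le\sum_{n,k}p_ky_{nk}\le\sum_kp_k=1=\langle F,\mathbf x\rangle .$$

This completes claim 1.

**Uniqueness of prices and multipliers.** Let $\mathbf x$ be a VE. We have just seen that any CE price vector for $\mathbf x$ satisfies $\mathbf p\ge\boldsymbol\pi$ and $\sum_kp_k=1$. By (2), any multiplier satisfies $\boldsymbol\lambda\ge\boldsymbol\pi$ and $\sum_k\lambda_k=\sum_{n,k}\lambda_kx_{nk}=\langle F,\mathbf x\rangle=1$. Since $\sum_k\pi_k=1$ by (4), both equal $\boldsymbol\pi$. This completes claim 2.

**Uniqueness of the allocation.** If $\mathbf x$ and $\mathbf x'$ are VEs, test each against the other and add. This gives $\langle F(\mathbf x)-F(\mathbf x'),\mathbf x-\mathbf x'\rangle\ge0$, so strict monotonicity forces $\mathbf x=\mathbf x'$. This is claim 3. ∎

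### A.2 Proof of Proposition 1

We use Brouwer's theorem: a continuous map of a nonempty compact convex subset of Euclidean space into itself has a fixed point.

Define $\bar{\mathbf x}\in\mathcal C$ by $\bar x_{nk}=B_n$. For $0<\varepsilon<1$, the set $\mathcal C_\varepsilon=(1-\varepsilon)\mathcal C+\varepsilon\bar{\mathbf x}$ is a compact convex subset of $\mathcal D$. Let $\Pi$ be the Euclidean projection onto it. The map $\mathbf x\mapsto\Pi(\mathbf x+F(\mathbf x))$ has a fixed point $\mathbf x^\varepsilon\in\mathcal C_\varepsilon$, which means that $\langle F(\mathbf x^\varepsilon),\mathbf w-\mathbf x^\varepsilon\rangle\le0$ for all $\mathbf w\in\mathcal C_\varepsilon$. Taking $\mathbf w=(1-\varepsilon)\mathbf y+\varepsilon\bar{\mathbf x}$ and using (3), we get

$$(1-\varepsilon)\,\langle F(\mathbf x^\varepsilon),\mathbf y\rangle\le1\qquad\text{for all }\mathbf y\in\mathcal C. \tag{6}$$

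In particular $(1-\varepsilon)F_{nk}(\mathbf x^\varepsilon)\le1$ for all $n,k$, so (3) gives $\sum_kx^\varepsilon_{nk}\ge(1-\varepsilon)B_n$.

By compactness, $\mathbf x^\varepsilon$ has a limit point $\mathbf x^*$ as $\varepsilon\to0$, and the last bound puts it in $\mathcal D$. Passing to the limit in (6) gives $\langle F(\mathbf x^*),\mathbf y\rangle\le1=\langle F(\mathbf x^*),\mathbf x^*\rangle$ for all $\mathbf y\in\mathcal C$. Thus $\mathbf x^*$ is a VE. The remaining claims follow from Theorem 1. ∎

### A.3 Remarks on the Conventions

These remarks are not used in the proofs above.

**Feasibility.** The displayed budget and feasible sets of [5] omit $\mathbf x\ge0$, but its action sets and KKT conditions include this constraint. We also require $\sum_nx_{nk}\le1$ at a CE, as in [11]. In [5] this requirement is expressed in words, and only the equation C2 is displayed.

Under the hypotheses of [5], the two readings agree. Assumption 2 there says that $(\mathbf g_n)_n$ is strictly monotone on $\prod_n\mathcal X_n(\mathbf p)$. Suppose that C1 and C2 hold and $p_k=0$. Adding $\mathbf e_k$ to the bundle of buyer $n$ gives another point $\mathbf x'$ of this product, so $g_{nk}(\mathbf x)>g_{nk}(\mathbf x')\ge0$. This contradicts (5), whose derivation used only C1 and C2. Hence all prices are positive, and C2 forces $\mathbf x\in\mathcal C$.

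**No saturation.** We take this property in the buyer's own bundle, as in [11]. It serves only to show that $F$ is defined at a CE. If $F$ is assumed to be defined on $\mathcal D$, it can be dropped altogether.

**Infinite marginal utilities.** Utilities built from powers $x_{nk}^{\rho}$ with $0<\rho<1$ have infinite slopes on the boundary. Theorem 1 remains true if, at each nonzero bundle, $U_n(\cdot,\mathbf x_{-n})$ is either differentiable or has right derivative $+\infty$ in some direction $\mathbf e_k$.

An allocation with a bundle of the second kind is not a VE, because $F$ is undefined there. It is not a CE allocation either. Directional derivatives of a concave function are superadditive, and the one in direction $-\mathbf x_n$ is at least $-U_n(\mathbf x)$. The deviation used for (5) therefore has derivative $+\infty$, which violates C1. At all other allocations, the proof in A.1 applies unchanged.
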